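# A Square-Root Threshold for Gradient Codes That Match Block Designs Against Adversarial Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $N$ workers holds $L$ of $N$ data parts and that an adversary selects $S$ stragglers. Gradient codes built from symmetric balanced incomplete block designs (BIBDs) then have worst-case squared error about $B=NS/(L(N-S))$. Such designs exist for very few pairs $(N,L)$. For general parameters, the known guarantee is $4B$, obtained from Ramanujan graphs.

We show that the attainability of $B$ has a threshold at $L=\sqrt N$. For every $N$ and $L$ with $\sqrt N\ll L\ll N$, we give an explicit code with worst-case error at most $(1+o(1))B$ for all $S$ simultaneously, using a constant decoding vector. The same holds at a load $(1+o(1))\sqrt{kN}$ for each positive integer $k$. Conversely, when a constant fraction of the workers straggle and $1\ll L\le(1-\Omega(1))\sqrt S$, the error exceeds $B$ by a constant factor. This holds for arbitrary real coefficients and optimal decoding, provided that a constant fraction of the workers are not near-duplicates of one another. For binary codes without near-duplicate workers, we also settle the critical window: a finite limit of $L^2/N$ is compatible with error $(1+o(1))B$ exactly when it is a positive integer.

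## I. Introduction

In synchronous distributed training, a few slow machines, called *stragglers*, can delay every iteration. Gradient coding [1] counters this by storing each data part on several workers, each of which returns one linear combination of its partial gradients. Exact recovery of the gradient sum needs a load that grows linearly with the number of stragglers. This has led to the study of *approximate* gradient codes [2], [3]. We consider the standard setting of $N$ workers, $N$ data parts, load $L$ and $S$ adversarial stragglers, and we measure errors against

$$B=\frac{NS}{L(N-S)}.\tag{1}$$

In [2], the authors showed that an $L$-regular graph with second singular value $\sigma$ gives a code with error at most $(\sigma^2/L)B$. Bipartite Ramanujan multigraphs exist for all sizes and degrees [4], so error $4B$ is available in general. Kadhe, Koyluoglu and Ramchandran [5] computed the exact error of codes based on symmetric BIBDs, which is asymptotically $B$. However, for a given $N$, only $N^{o(1)}$ loads satisfy the divisibility condition that such a design requires.

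Later work has asked whether the BIBD guarantee survives at other parameters. The Soft BIBD codes of [6] meet it in expectation for each straggler set that is fixed before the code is drawn. The sparse Gaussian codes of [7] have a worst-case guarantee when $L=\Theta(N)$ and $S=O(N^\alpha)$ with $\alpha<1$. In our normalization, that guarantee has an additive loss of more than $\sqrt N$. Extensions to communication-efficient coding appear in [8].

Less is known about limits. The general lower bound is $\lfloor S/L\rfloor$ [2]. A bound of the form (1) is proved in [9] for random stragglers and fixed decoding coefficients. Neither rules out codes of constant load that are as good as a BIBD.

**Our Contributions:** We extend the guarantee of [5, Theorem 1], up to a factor $1+o(1)$, to all parameters with $\sqrt N\ll L\ll N$ (Theorem 1). This lowers the general constant from $4$ to $1$ in that range. The codes are deterministic, and their decoding vector depends only on the number of stragglers.

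Next, we show that the guarantee cannot be extended below $L=\sqrt N$ (Theorem 2). This converse places no restriction on the encoding or decoding coefficients. It makes one assumption on the data placement, stated in Definition 2. For binary codes, we show further that the divisibility condition for designs is necessary in an approximate form (Theorem 3). Both converses follow from a stability argument: a code with error close to $B$ must behave like the incidence matrix of a design.

## II. Framework

**Notation:** We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, the indicator vector of a set $\mathcal X$ is $\mathbf 1_{\mathcal X}$, and $e_x=\mathbf 1_{\{x\}}$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

An *$(N,L)$-code* is a matrix $E\in\mathbb R^{N\times N}$ with at most $L$ nonzero entries in each column. Rows correspond to data parts and columns to workers. Worker $j$ holds the parts in the support $\mathcal A_j$ of the column $E_j$, and returns the combination of their gradients given by $E_j$. The code is *binary* if its entries lie in $\{0,1\}$.

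**Definition 1** ([3], [5]). For a set $\mathcal F$ of non-stragglers, let $E_{\mathcal F}$ be the corresponding submatrix of columns. The approximation error and the worst-case approximation error are

$$\mathrm{err}(\mathcal F)=\min_u\|E_{\mathcal F}u-\mathbf 1\|^2,\qquad \mathrm{err}_S(E)=\max_{|\mathcal F|=N-S}\mathrm{err}(\mathcal F).$$

Note that $\mathrm{err}(\mathcal F)\le\mathrm{err}_S(E)$ whenever $|\mathcal F|\ge N-S$.

**Definition 2.** A set of workers is *$\eta$-separated* if any two of its members share at most $(1-\eta)L$ parts. A code is *$\eta$-diverse* if it has an $\eta$-separated set of at least $\eta N$ workers. A code is *$\eta$-separated* if the set of all its workers is.

**Remark 1.** Diversity fails only for placements that are close to repetition. If it fails, a maximal $\eta$-separated set has fewer than $\eta N$ members, and every other worker shares more than $(1-\eta)L$ parts with one of them.

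## III. Preliminaries on Block Designs and Character Sums

A symmetric BIBD has $N$ points and $N$ blocks of size $L\ge2$, and any two blocks meet in exactly $L(L-1)/(N-1)$ points. This ratio must therefore be a positive integer. We will work with its asymptotic version

$$\lambda=L^2/N.$$

By [5, Theorem 1], the incidence matrix of such a design satisfies

$$\mathrm{err}_S(E)=\frac{S(N-L)}{S+L(N-S-1)}.\tag{2}$$

When $1\ll L\ll N$ and $N-S\gg N/L$, the right side is $(1+o(1))B$.

We use two classical facts. First, let $\chi_1,\chi_2$ be multiplicative characters of $\mathbb F_q$, not both trivial. Their Jacobi sum satisfies [10, Ch. 8]

$$\Big|\sum_{z\ne0,1}\chi_1(z)\chi_2(1-z)\Big|\le\sqrt q.\tag{3}$$

Second, let $\pi(x;d)$ count the primes $q\le x$ with $q\equiv1\pmod d$, and let $\varphi$ be Euler's function. The Bombieri–Vinogradov theorem [11, Ch. 17] gives

$$\sum_{d\le x^{2/5}}\Big|\pi(x;d)-\frac{\mathrm{li}(x)}{\varphi(d)}\Big|=O\Big(\frac{x}{\log^2x}\Big).\tag{4}$$

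## IV. Gradient Codes Using Jacobi Sums

We start from the Sidon set $\{(z,1-z)\}$ of Hughes and Cilleruelo (see [12, Construction 5]). We then pass to a quotient group, an idea used by Füredi [13] for bipartite Turán problems. Taking quotients in both coordinates gives enough freedom to approximate every pair $(N,L)$ in our range.

**Construction 1.** Let $q$ be a prime, and let $H_1,H_2$ be subgroups of $\mathbb F_q^*$ of orders $d_1,d_2$. Put $\Gamma=(\mathbb F_q^*/H_1)\times(\mathbb F_q^*/H_2)$, and assume that $v=|\Gamma|=(q-1)^2/(d_1d_2)$ exceeds $N$. Define the $v\times v$ matrix

$$M_{g,h}=\big|\{z\in\mathbb F_q\setminus\{0,1\}:(zH_1,(1-z)H_2)=gh^{-1}\}\big|.$$

Keep any $N$ columns of $M$. Then keep the $N$ rows with the largest sums over these columns. Divide each remaining row by its sum to obtain $E$.

**Proposition 1.** Suppose that
$$D=\frac{(q-2)N}{v}-\sqrt{\frac{qN}{v-N}}>0.$$
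Then $E$ has load at most $q-2$, and any two workers share at most $d_1d_2$ parts. For every $S<N$ and every $\mathcal F$ of size $N-S$,

$$\Big\|\frac{N}{N-S}E_{\mathcal F}\mathbf 1-\mathbf 1\Big\|^2\le\frac q{D^2}\cdot\frac{NS}{N-S}.\tag{5}$$

*Proof:* See Appendix A. ∎

**Theorem 1.** Let $\epsilon>0$.

1. There is a constant $C=C(\epsilon)$ with the following property. Whenever $C\sqrt N\le L\le N/C$, Construction 1 yields an $(N,L)$-code with
$$\mathrm{err}_S(E)\le(1+\epsilon)B\qquad\text{for all }0\le S<N.\tag{6}$$
The decoding vector $\frac N{N-S}\mathbf 1$ achieves this bound.

2. Fix a positive integer $k$ and $\eta\in(0,1/2)$. For every sufficiently large $N$, the same conclusion holds for some $L$ with $k\le L^2/N\le(1+\epsilon)k$. For this $L$ there is also an $\eta$-separated binary code that satisfies the bound in (6) for all $\eta N\le S<N$.

*Proof:* (Sketch) By (5), it suffices to have $q\approx L$ and $v$ slightly larger than $N$. This requires a prime $q$ near $L$ such that $q-1$ has a divisor near either $\sqrt\lambda$ or $N/L$. One of these two numbers is at most $L^{1/3}$, so (4) supplies the prime. Appendix A contains the full proof. ∎

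## V. Limits of Sparse Gradient Codes

We now show that the restrictions on $L^2/N$ in Theorem 1 are inherent.

### A. Loads Below the Threshold

**Theorem 2.** For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds. If
$$\eta N\le S\le(1-\eta)N\qquad\text{and}\qquad 1/c\le L\le\sqrt{(1-\eta)S},$$
then every $\eta$-diverse $(N,L)$-code satisfies
$$\mathrm{err}_S(E)\ge(1+c)B.$$

*Proof:* (Sketch) We use two attacks. The first repeatedly picks a random data part and removes all workers that hold it, which is a randomized form of the attack in [2]. A martingale expansion shows that it causes error $(1-o(1))B$ plus nonnegative remainder terms. If these terms are negligible, then for many removed workers $j$, the vector $\mathbf 1_{\mathcal A_j}$ is almost orthogonal to the span of the surviving columns.

The second attack removes every worker that holds a part in such a set $\mathcal A_j$. This costs about $L^2$ stragglers and causes error much larger than $L$. Applying it to about $S/L^2$ sets gives error much larger than $B$, a contradiction. Appendices B and C contain the full proof. ∎

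### B. The Critical Window

**Theorem 3.** For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds. Let $N\ge1/c$ and $\eta N\le S\le(1-\eta)N$. Suppose that $\lambda=L^2/N$ is at most $1/\eta$ and has distance at least $\eta$ from every integer. Then every $\eta$-separated binary $(N,L)$-code satisfies
$$\mathrm{err}_S(E)\ge(1+c)B.$$

*Proof:* See Appendices B and D. ∎

### C. Summary of Results

Say that a sequence of codes with $L\to\infty$ and $L=o(N)$ *matches the BIBD error* if $\mathrm{err}_S(E)\le(1+o(1))B$ at $S=\lfloor pN\rfloor$ for every fixed $p\in(0,1)$.

**Corollary 1.** Fix $\eta\in(0,1/2)$.

1. A sequence of $\eta$-diverse codes that matches the BIBD error has $L\ge(1-o(1))\sqrt N$. There is such a sequence, defined for all large $N$, with $L=(1+o(1))\sqrt N$.
2. Let $0\le\lambda_0<\infty$. There is a sequence of $\eta$-separated binary codes that matches the BIBD error and has $L^2/N\to\lambda_0$ if and only if $\lambda_0$ is a positive integer.

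*Proof:* Existence follows from Theorem 1(2), with its two parameters tending to zero slowly. Those codes have overlaps at most $k$, so they are $\eta$-separated.

Suppose that $L^2\le(1-3\delta)N$ along a subsequence. Apply Theorem 2 with $p=1-\delta$ and with $\min(\eta,\delta)/2$ in place of $\eta$. This proves the lower bound in part 1 and excludes $\lambda_0<1$ in part 2. Theorem 3 excludes the remaining non-integers. ∎

**Remark 2.** We do not compute the constant $c$, and we do not know whether the assumptions of Definition 2 can be dropped. It is also open whether real coefficients can help at non-integer $\lambda>1$. The restriction to $N$ data parts matters: with $\binom NR$ parts, the dual of the complete design gives a BIBD code with any replication factor $2\le R<N$ [5, Theorem 2].

## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding," arXiv:1612.03301.

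[2] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," arXiv:1707.03858.

[3] Z. Charles, D. Papailiopoulos, and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771.

[4] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," FOCS, 2015.

[5] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Gradient coding based on block designs for mitigating adversarial stragglers," arXiv:1904.13373.

[6] A. Sakorikar and L. Wang, "Soft BIBD and product gradient codes," arXiv:2105.05231.

[7] Y. Jiang, W. Zhang, and L. Wang, "Probabilistic gradient coding via structure-preserving sparsification," arXiv:2604.10374.

[8] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514.

[9] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," arXiv:2006.09638.

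[10] K. Ireland and M. Rosen, *A Classical Introduction to Modern Number Theory*, 2nd ed. Springer, 1990.

[11] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. AMS, 2004.

[12] S. Eberhard and F. Manners, "The apparent structure of dense Sidon sets," arXiv:2107.05744.

[13] Z. Füredi, "New asymptotics for bipartite Turán numbers," *J. Combin. Theory Ser. A*, vol. 75, 1996.

[14] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[15] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[16] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," arXiv:2002.09073.

[17] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.

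## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1:* The entries of $M$ are nonnegative integers, and every row and column sums to $q-2$. This bounds the load.

For $(a,b)\ne(1,1)$, the system $z=az'$, $1-z=b(1-z')$ implies $(b-a)z'=b-1$, so it has at most one solution. A row shared by columns $h\ne h'$ gives a solution for some $(a,b)$ in the coset $h^{-1}h'$, and distinct rows give distinct solutions. The coset has $d_1d_2$ elements, which bounds the overlap.

The characters of $\Gamma$ form an orthogonal eigenbasis of $M$, and the eigenvalues are Jacobi sums. By (3),

$$\|Mu\|^2\le q\|u\|^2\qquad\text{for all }u\perp\mathbf 1.\tag{7}$$

Let $\mathcal W$ be the set of retained columns. Applying (7) to $\mathbf 1_{\mathcal W}-(N/v)\mathbf 1$ gives
$$\Big\|M\mathbf 1_{\mathcal W}-\frac{(q-2)N}v\mathbf 1\Big\|^2\le qN.$$
Hence at most $v-N$ rows have sum less than $D$ over $\mathcal W$, and every retained row has sum at least $D$.

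As in [2], put $u=\frac N{N-S}\mathbf 1_{\mathcal F}-\mathbf 1_{\mathcal W}$. Then $u\perp\mathbf 1$ and $\|u\|^2=NS/(N-S)$. The error vector in (5) consists of the retained coordinates of $Mu$, each divided by its row sum. Now (7) gives (5). ∎

*Proof of Theorem 1:* Fix a small $\delta>0$. For part 1, it suffices to consider sequences with $\lambda\to\infty$ and $N/L\to\infty$.

Let $y\to\infty$ with $y\le2L^{1/3}$. The sum of $1/\varphi(d)$ over the integers $d\in[y,(1+\delta)y]$ is eventually at least $\delta/2$. Count the pairs $(d,q)$ in which $d$ lies in this interval, $q\equiv1\pmod d$ is prime, and $(1-\delta)L\le q-1\le L$. By (4), their number is at least
$$(1-o(1))\frac{\delta^2L}{2\log L}-O\Big(\frac L{\log^2L}\Big)>0.$$
We use such a pair in one of two ways.

- If $\lambda\le L^{2/3}$, take $y=(1-3\delta)\sqrt\lambda$ and $d_1=d_2=d$. Then $v=(q-1)^2/d^2$.
- If $\lambda>L^{2/3}$, then $N/L<L^{1/3}$. Take $y=(1+3\delta)N/L$, $d_1=(q-1)/d$ and $d_2=1$. Then $v=(q-1)d$.

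In both cases $(1+\delta)N\le v\le(1+O(\delta))N$. Therefore $D\ge(1-O(\delta))L-\sqrt{q/\delta}$, and eventually $q/D^2\le(1+O(\delta))/L$. For small $\delta$, Proposition 1 gives (6).

For part 2, the prime number theorem for progressions gives a prime $q\equiv1\pmod k$ with
$$(1+\delta)kN\le(q-1)^2\le(1+2\delta)kN.$$
Take $d_1=k$, $d_2=1$ and $L=q-1$. The estimate above applies again.

Since $d_2=1$, the matrix $M$ is binary. Its overlaps are at most $k$, so any $N\times N$ submatrix is $\eta$-separated for large $N$. Decode this submatrix with the constant coefficient $v/((q-2)(N-S))$. Applying (7) to $\frac v{N-S}\mathbf 1_{\mathcal F}-\mathbf 1$ bounds the error by
$$\frac q{(q-2)^2}\cdot\frac{v(v-N+S)}{N-S}.$$
For $S\ge\eta N$ and large $N$, this is at most $(1+O(\delta/\eta))B$. ∎

## Appendix B: Structure of Codes That Match the BIBD Error

Throughout this appendix we consider a sequence of $\eta$-diverse codes with

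$$L\to\infty,\qquad \frac LN\to0,\qquad \frac SN\to p\in(0,1),\qquad \mathrm{err}_S(E)\le(1+o(1))\frac NL\cdot\frac p{1-p}.\tag{8}$$

Fix $\epsilon\in(0,p)$. Asymptotic notation refers to this sequence, and implied constants may depend on $\eta$, $p$ and $\epsilon$.

Let $d_x$ be the number of workers that hold part $x$. Delete the rows with $d_x>\sqrt{LN}$. There are at most $\sqrt{LN}$ of them, so $K=(1-o(1))N$ rows remain. Deletion increases neither errors nor overlaps. From now on, $E$ and $\mathcal A_j$ refer to the resulting $K\times N$ matrix. Put

$$\rho=L/K,\qquad a_j=\mathbf 1_{\mathcal A_j}/\sqrt L,\qquad \mathcal X_j=\{x\in\mathcal A_j:d_x\le(1+\epsilon)L\}.$$

**Proposition 2.** Under (8), there are sets of workers $\mathcal F$ and $\mathcal J$, with $|\mathcal F|=(1-\epsilon+o(1))N$ and $|\mathcal J|=\Omega(N)$, such that

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Big(L-|\mathcal X_j|+\|\Pi\mathbf 1_{\mathcal X_j}\|^2\Big)=o(L).\tag{9}$$

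Here $\Pi$ is the orthogonal projection onto the span of $\mathbf 1$ and the columns of $E_{\mathcal F}$.

If the codes are $\eta$-separated, then in addition the matrix $[a_1\cdots a_N]$, padded with zero rows to size $N\times N$, is within Frobenius distance $o(\sqrt N)$ of an orthogonal matrix.

We prove this through five lemmas.

### A. A Random Attack

A *shot* is a random pair $\omega=(x,\mathcal Z)$. The row $x$ is uniform. Given $x$, the set $\mathcal Z$ contains every worker that holds $x$. It contains each other worker $j$ independently with probability $(L-|\mathcal A_j|)/(K-|\mathcal A_j|)\le\rho$. Thus, for $j\ne k$,

$$\Pr(j\in\mathcal Z)=\rho,\qquad\Pr(j,k\in\mathcal Z)\le|\mathcal A_j\cap\mathcal A_k|/K+2\rho^2.\tag{10}$$

Start from a fixed set $\mathcal F_0$ with $|\mathcal F_0|/N\ge1-p+\Omega(1)$, and take independent shots $\omega_i=(x_i,\mathcal Z_i)$. Put
$$\mathcal F_s=\mathcal F_0\setminus(\mathcal Z_1\cup\dots\cup\mathcal Z_s),\qquad\theta_s=\frac{\mathbb E|\mathcal F_s|}N=\frac{|\mathcal F_0|}N(1-\rho)^s.$$
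Let $\Pi_s$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $E_{\mathcal F_s}$.

For $j\ne k$, the covariance of the events $j\in\mathcal F_s$ and $k\in\mathcal F_s$ is at most $s\Pr(j,k\in\mathcal Z)$. Also $\sum_xd_x^2\le NL\sqrt{LN}$. Hence, for any fixed set $\mathcal T$ of workers and $s=O(1/\rho)$,

$$\mathrm{Var}\,|\mathcal T\cap\mathcal F_s|\le N+s\Big(\frac1K\sum_xd_x^2+2\rho^2N^2\Big)=o(N^2).\tag{11}$$

By Chebyshev's inequality, we can choose $t=\Theta(N/L)$ so that $\theta_t\to1-p$ and the event $\mathcal G=\{|\mathcal F_t|\ge N-S\}$ has probability $1-o(1)$.

On $\mathcal G$, let $r$ be the least-squares residual of $\mathcal F_t$, that is, $\mathbf 1$ minus its projection onto the column span of $E_{\mathcal F_t}$. Off $\mathcal G$, let $r=0$. Then $r$ is a symmetric function of the $t$ shots, and
$$\langle r,\mathbf 1\rangle=\|r\|^2\le\mathrm{err}_S(E).$$
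For $0\le s<t$, define

$$\Delta_s=\mathbb E[r\mid\omega_1,\dots,\omega_{s+1}]-\mathbb E[r\mid\omega_1,\dots,\omega_s],$$

$$\xi_s=\mathbb E\big\|\Delta_s-\theta_s^{-1}\Pi_se_{x_{s+1}}\big\|^2+\frac1K\,\mathbb E\big(|\mathcal F_s|+1-\operatorname{rank}\Pi_s\big).$$

Both terms of $\xi_s$ are nonnegative.

**Lemma 1.** We have
$$(1-o(1))\,\mathrm{err}(\mathcal F_0)+\sum_{s<t}\xi_s\le\frac NL\Big(\frac N{|\mathcal F_0|}-1\Big)+o\Big(\frac NL\Big).$$

*Proof:* The vector $r$ lies in the range of $\Pi_s$, and this range is determined by the first $s$ shots. Hence $\Pi_s\Delta_s=\Delta_s$. No worker in $\mathcal F_t$ holds $x_{s+1}$, so $r(x_{s+1})=1$ on $\mathcal G$. Since $x_{s+1}$ is uniform and independent of the first $s$ shots,
$$\mathbb E\langle\Delta_s,\Pi_se_{x_{s+1}}\rangle=\Pr(\mathcal G)-\frac{\mathbb E\langle r,\mathbf 1\rangle}K=1-o(1).$$
We also have $\mathbb E\|\Pi_se_{x_{s+1}}\|^2=\mathbb E\operatorname{rank}\Pi_s/K$. Expanding the square in $\xi_s$ gives
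$$\mathbb E\|\Delta_s\|^2=\mathbb E\big\|\Delta_s-\theta_s^{-1}\Pi_se_{x_{s+1}}\big\|^2+\frac{2-o(1)}{\theta_s}-\frac{\mathbb E\operatorname{rank}\Pi_s}{K\theta_s^2}.$$
Since $\mathbb E|\mathcal F_s|=N\theta_s$ and $1-p-o(1)\le\theta_s\le1$, the right side is at least $\theta_s^{-1}+\xi_s-o(1)$, uniformly in $s$. Moreover,
$$\sum_{s<t}\theta_s^{-1}=\frac{1-\rho}\rho\big(\theta_t^{-1}-\theta_0^{-1}\big)=\frac NL\Big(\frac1{1-p}-\frac N{|\mathcal F_0|}+o(1)\Big).$$

Let $r_0$ be the residual of $\mathcal F_0$. On $\mathcal G$ we have $\langle r,r_0\rangle=\langle\mathbf 1,r_0\rangle=\|r_0\|^2$. Hence $\|\mathbb Er\|^2\ge\Pr(\mathcal G)^2\,\mathrm{err}(\mathcal F_0)$.

Martingale differences are orthogonal, so
$$\mathrm{err}_S(E)\ge\mathbb E\|r\|^2=\|\mathbb Er\|^2+\sum_{s<t}\mathbb E\|\Delta_s\|^2.$$
Substituting the estimates above and using (8) proves the lemma. ∎

### B. The Replication Is Almost Uniform

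**Lemma 2.** We have $\sum_{j\in[N]}(L-|\mathcal X_j|)=o(NL)$.

*Proof:* Fix $\delta\in(0,p)$ and put $n=\lfloor\delta N/(2L)\rfloor$. Suppose that $n$ rows have $d_x\le(1-\delta)L$. Let $\mathcal F_0$ consist of the workers that hold none of these rows. Then $\mathrm{err}(\mathcal F_0)\ge n$ and $N-|\mathcal F_0|\le(1-\delta)nL\le\delta N/2$. Lemma 1 gives
$$(1-o(1))n\le\frac{1-\delta}{1-\delta/2}\,n+o(n),$$
which is false for large $N$. So only $o(N)$ rows have $d_x\le(1-\delta)L$.

Since $\delta$ is arbitrary, $\sum_x(L-d_x)_+=o(NL)$. Together with $\sum_xd_x\le NL$, this gives $\sum_x|d_x-L|=o(NL)$. A row with $d_x>(1+\epsilon)L$ satisfies $d_x\le(1+1/\epsilon)(d_x-L)$, so such rows contribute $o(NL)$ to $\sum_xd_x$. The other rows contribute $\sum_j|\mathcal X_j|$, which is therefore $(1-o(1))NL$. ∎

### C. The Mean Projection Is Almost Scalar

From now on take $\mathcal F_0=[N]$. Lemma 1 gives $\sum_s\xi_s=o(t)$. Hence $\xi_s=o(1)$ uniformly outside a set of $o(t)$ times. Choose two times $s_0$ and $s$ outside this set with
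$$\theta_{s_0}\to1,\qquad\theta:=\theta_s\to1-\epsilon.$$
Note that $s\rho=\Theta(1)$.

**Lemma 3.** We have $\operatorname{rank}E=N-o(N)$ and $\|\mathbb E\Pi_s-\theta I\|_F^2=o(N)$.

*Proof:* The second term of $\xi_{s_0}$ shows that $\mathbb E\operatorname{rank}\Pi_{s_0}=N-o(N)$. This proves the first claim. Since $0\preceq\mathbb E\Pi_{s_0}\preceq I$, it also gives $\|\mathbb E\Pi_{s_0}-I\|_F^2=o(N)$.

By the symmetry of $r$, the function $h_1(\omega)=\mathbb E[\Delta_i\mid\omega_{i+1}=\omega]$ does not depend on $i$. For $\omega=(x,\mathcal Z)$, Jensen's inequality gives
$$\mathbb E\big\|h_1(\omega)-\theta_i^{-1}(\mathbb E\Pi_i)e_x\big\|^2\le\xi_i.$$
Comparing $i=s$ with $i=s_0$, we obtain
$$\big\|\theta^{-1}\mathbb E\Pi_s-\theta_{s_0}^{-1}\mathbb E\Pi_{s_0}\big\|_F^2\le2K(\xi_s+\xi_{s_0})=o(N).$$
The second claim follows. ∎

### D. Almost Orthogonal Directions

Take a largest $\eta$-separated set of workers. By Lemma 3, removing $o(N)$ of its members leaves a set $\mathcal I$ whose columns are linearly independent. Thus $|\mathcal I|\ge(\eta-o(1))N$, and $|\mathcal I|=N-o(N)$ if the code is $\eta$-separated.

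Let $\Lambda$ be the random diagonal matrix, indexed by $\mathcal I$, whose $j$th entry is the indicator of $j\in\mathcal F_s$.

**Lemma 4.** There is a deterministic matrix $U$ with columns $(u_j)_{j\in\mathcal I}$ such that
$$U^TU\preceq I,\qquad\|U\|_F^2=|\mathcal I|-o(N),\qquad\mathbb E\|\Pi_sU-U\Lambda\|_F^2=o(N).$$

*Proof:* We first rescale the columns, in the spirit of [14]. For $z\in\mathbb R^{\mathcal I}$, let $H$ have columns $e^{z_j/2}E_j$. Then
$$\det(I+H^TH)=\sum_{\mathcal T\subseteq\mathcal I}\det(E_{\mathcal T}^TE_{\mathcal T})\,e^{\sum_{j\in\mathcal T}z_j},$$
and every coefficient is positive. So the function $\log\det(I+H^TH)-\frac12\sum_jz_j$ is at least a constant plus $\frac12\sum_j|z_j|$, and it attains its minimum. At the minimum, the vanishing of the gradient says that $C=(I+H^TH)^{-1}$ has all diagonal entries equal to $1/2$. Fix this $H$.

Consider the following two orthogonal projections on $\mathbb R^K\oplus\mathbb R^{\mathcal I}$:
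$$P=\begin{pmatrix}HCH^T&HC\\CH^T&C\end{pmatrix},\qquad Q=\begin{pmatrix}\Pi_s&0\\0&\Lambda\end{pmatrix}.$$
The range of $P$ is the graph $\{(Hy,y)\}$, which has dimension $|\mathcal I|$. We have $\mathbb E\Lambda=\theta I$ and $\|HCH^T\|_F\le\sqrt N$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{tr}(PQ)=\theta|\mathcal I|+o(N).$$

Both projections fix $(Hy,y)$ whenever $y$ is supported on $\mathcal I\cap\mathcal F_s$. So at least $|\mathcal I\cap\mathcal F_s|$ of the eigenvalues $\nu_i\in[0,1]$ of $PQP$ are equal to $1$. It follows that
$$\|PQ-QP\|_F^2=2\sum_i\nu_i(1-\nu_i)\le2\big(\operatorname{tr}(PQ)-|\mathcal I\cap\mathcal F_s|\big).$$
The right side has expectation $o(N)$. Reading off two blocks of $PQ-QP$ gives

$$\mathbb E\|HC\Lambda-\Pi_sHC\|_F^2=o(N),\qquad\mathbb E\|C\Lambda-\Lambda C\|_F^2=o(N).\tag{12}$$

For distinct $j,k\in\mathcal I$, separation and (10) give $\Pr(j,k\in\mathcal Z)\le(1-\eta/2)\rho$ for large $N$. Hence
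$$\Pr(j\in\mathcal F_s,\ k\notin\mathcal F_s)\ge(1-\rho)^s-(1-\rho-\eta\rho/2)^s\ge\theta\big(1-e^{-\eta\rho s/2}\big)=\Omega(1).$$
The second part of (12) now yields $\sum_{j\ne k}C_{jk}^2=o(N)$. Since the diagonal of $C$ is $1/2$, we get $\|2C-I\|_F^2=o(N)$.

Put $U=2HC$. Then $U^TU=4C(I-C)=I-(2C-I)^2$, which proves the first two claims. The third is the first part of (12). ∎

### E. The Directions Are Incidence Vectors

**Lemma 5.** After changing the signs of some columns of $U$, we have $\sum_{j\in\mathcal I}\|u_j-a_j\|^2=o(N)$.

*Proof:* We use the symmetry of the second-order term in Hoeffding's decomposition [15] of $r$. Put
$$\Phi=U^T\Delta_s-\theta^{-1}\Lambda U^Te_{x_{s+1}}.$$
By Lemma 4,
$$\mathbb E\|\Phi\|^2\le2\xi_s+\frac2{\theta^2K}\,\mathbb E\|\Pi_sU-U\Lambda\|_F^2=o(1).$$
For $1\le i\le s$, let $\Phi_i=\mathbb E[\Phi\mid\omega_i,\omega_{s+1}]-\mathbb E[\Phi\mid\omega_{s+1}]$. These are the projections of $\Phi$ onto mutually orthogonal subspaces of square-integrable functions, and they have equal norms. Therefore $\mathbb E\|\Phi_1\|^2=o(1/s)=o(\rho)$.

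Write $\omega_{s+1}=\omega=(x,\mathcal Z)$ and $\omega_1=\omega'=(x',\mathcal Z')$. Let $\kappa_j(\omega)$ be the indicator of $j\in\mathcal Z$ minus $\rho$. Since $\mathbb E[\theta^{-1}\Lambda_{jj}\mid\omega']=1-\kappa_j(\omega')/(1-\rho)$, the $j$th coordinate of $\Phi_1$ is
$$\langle u_j,h_2(\omega,\omega')\rangle+\frac{u_j(x)\kappa_j(\omega')}{1-\rho},$$
where
$$h_2(\omega,\omega')=\mathbb E[r\mid\omega,\omega']-\mathbb E[r\mid\omega]-\mathbb E[r\mid\omega']+\mathbb Er.$$
The function $h_2$ is symmetric. Exchanging $\omega$ with $\omega'$ and subtracting eliminates it, and leaves

$$\sum_{j\in\mathcal I}\mathbb E\big(u_j(x)\kappa_j(\omega')-u_j(x')\kappa_j(\omega)\big)^2=o(\rho).\tag{13}$$

Define $b_j\in\mathbb R^K$ by $b_j(x)=\mathbb E[\kappa_j(\omega)\mid x]/\sqrt L$. Each coordinate of $b_j-a_j$ is at most $\rho/\sqrt L$ in absolute value, so $\|b_j-a_j\|\le\sqrt\rho$. By independence of $\omega$ and $\omega'$, the $j$th term of (13) equals
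$$\frac{2\rho}K\Big((1-\rho)\|u_j\|^2-\langle u_j,b_j\rangle^2\Big).$$
Together with Lemma 4, this gives $\sum_{j\in\mathcal I}\langle u_j,a_j\rangle^2\ge|\mathcal I|-o(N)$.

Choose the signs so that $\langle u_j,a_j\rangle\ge0$. This does not affect Lemma 4. Since $\|u_j\|\le1$ and $\|a_j\|\le1$, we have $\|u_j-a_j\|^2\le2-2\langle u_j,a_j\rangle^2$. Summing over $j$ proves the lemma. ∎

*Proof of Proposition 2:* For $j\in\mathcal I\setminus\mathcal F_s$, the $j$th column of $\Pi_sU-U\Lambda$ is $\Pi_su_j$. Lemmas 4 and 5 therefore give
$$\mathbb E\sum_{j\in\mathcal I\setminus\mathcal F_s}\|\Pi_sa_j\|^2=o(N).$$
By Markov's inequality and (11), there is an outcome in which this sum is $o(N)$, $|\mathcal F_s|=(1-\epsilon+o(1))N$, and $|\mathcal I\setminus\mathcal F_s|=\epsilon|\mathcal I|+o(N)$. Take $\mathcal F=\mathcal F_s$ and $\mathcal J=\mathcal I\setminus\mathcal F_s$. Since $\|\mathbf 1_{\mathcal X_j}-\sqrt La_j\|^2\le L-|\mathcal X_j|$, Lemma 2 gives (9).

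If the code is $\eta$-separated, pad $U$ with zeros to size $N\times N$. Its singular values $\sigma_i$ lie in $[0,1]$, and
$$\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=o(N).$$
So $U$ is within $o(\sqrt N)$ of an orthogonal matrix. By Lemma 5 and $|\mathcal I|=N-o(N)$, so is $[a_1\cdots a_N]$. ∎

## Appendix C: Proof of Theorem 2

If the theorem fails for some $\eta$, there are counterexamples with $c\to0$. A subsequence of them satisfies (8), with $L^2\le(1-\eta)S$.

Choose $\epsilon>0$ so that $p-\epsilon>(1+\epsilon)(1-\eta)p$, and apply Proposition 2. Put
$$m=\left\lfloor\frac{S-(N-|\mathcal F|)}{(1+\epsilon)L^2}\right\rfloor.$$
The choice of $\epsilon$ gives $m\ge1$ for large $N$, and hence $m=\Theta(N/L^2)$.

Draw $j_1,\dots,j_m$ independently and uniformly from $\mathcal J$, and set $\mu=\sum_i\mathbf 1_{\mathcal X_{j_i}}$. Remove from $\mathcal F$ every worker that holds a part in the support of $\mu$. This removes at most $m(1+\epsilon)L^2$ workers, so at least $N-S$ remain.

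The residual $r'$ of the remaining workers equals $1$ on the support of $\mu$, and it lies in the range of $\Pi$. Thus $\langle\mu,\mathbf 1\rangle=\langle\mu,r'\rangle=\langle\Pi\mu,r'\rangle$, and

$$\langle\mu,\mathbf 1\rangle^2\le\mathrm{err}_S(E)\,\|\Pi\mu\|^2.\tag{14}$$

By (9), $\mathbb E\langle\mu,\mathbf 1\rangle=(1-o(1))mL$. Let $\bar\mu$ be the average of $\mathbf 1_{\mathcal X_j}$ over $j\in\mathcal J$. Its entries are at most $(1+\epsilon)L/|\mathcal J|$ and sum to at most $L$. Hence $\|\bar\mu\|^2=O(L^2/N)=O(1/m)$. Using (9) again,
$$\mathbb E\|\Pi\mu\|^2\le m\cdot o(L)+m^2\|\bar\mu\|^2=o(mL)+O(m)=o(mL).$$

Taking expectations in (14) shows that $\mathrm{err}_S(E)/(mL)\to\infty$. Since $mL=\Theta(N/L)$, this contradicts (8). ∎

## Appendix D: Proof of Theorem 3

We use determinantal sampling. For a real matrix $Y$, draw a set $\mathcal T$ of columns with probability $\det(Y_{\mathcal T}^TY_{\mathcal T})/\det(I+Y^TY)$. By [16, Lemma 5], the expected orthogonal projection onto the sampled columns is $Y(I+Y^TY)^{-1}Y^T$. Consequently, for every nonzero vector $y$,

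$$\mathbb E\min_u\|Y_{\mathcal T}u-\mathbf 1\|^2=\mathbf 1^T(I+YY^T)^{-1}\mathbf 1\ge\frac{\langle y,\mathbf 1\rangle^2}{\|y\|^2+\|Y^Ty\|^2},\tag{15}$$

where the last step is the Cauchy–Schwarz inequality. Also, $\mathbb Ez^{|\mathcal T|}=\det(I+zY^TY)/\det(I+Y^TY)$. So $|\mathcal T|$ is distributed as a sum of independent Bernoulli variables with means $\sigma_i^2/(1+\sigma_i^2)$, where the $\sigma_i$ are the singular values of $Y$.

Suppose that the theorem fails. As before, we obtain a sequence satisfying (8). The codes are now binary and $\eta$-separated, with $\eta\le\lambda\le1/\eta$ and $\eta\le p\le1-\eta$. Put $\gamma=\eta^2$, and apply Proposition 2 with a small constant $\epsilon<\min(p/2,\gamma/4)$, to be fixed below.

*The test vector.* By (9), some $\mathcal X=\mathcal X_j$ has $|\mathcal X|=(1-o(1))L$ and $\|\Pi\mathbf 1_{\mathcal X}\|^2=o(L)$. Put $y=(\sqrt L/\lambda)\Pi\mathbf 1_{\mathcal X}$. The projection $\Pi$ fixes $\mathbf 1$. Since the code is binary, $\Pi$ also fixes $a_k$ for every $k\in\mathcal F$. Hence

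$$\langle y,\mathbf 1\rangle=(1-o(1))\frac N{\sqrt L},\qquad\|y\|^2=o(N),\qquad\langle y,a_k\rangle=\frac{|\mathcal X\cap\mathcal A_k|}\lambda\quad(k\in\mathcal F).\tag{16}$$

For $k\in\mathcal F$, put $\phi_k=\max(\langle y,a_k\rangle,\epsilon)$. Overlaps are integers, so the assumption on $\lambda$ gives $|\phi_k-1|\ge\gamma$. In addition,
$$\sum_{k\in\mathcal F}\phi_k\le\frac1\lambda\sum_{x\in\mathcal X}d_x+\epsilon N\le(1+2\epsilon)N.$$

*The weights.* Since $2\epsilon<p$, continuity provides $\beta>\epsilon$ with
$$\sum_{k\in\mathcal F}(1-\phi_k/\beta)_+=(1-p+\epsilon)N.$$
For $k\in\mathcal F$, put $\psi_k=\min(\phi_k,\beta)$ and $w_k=\beta/\psi_k-1$. For $k\notin\mathcal F$, put $\psi_k=w_k=0$. Let $\bar\psi$ and $V$ be the mean and variance of $(\psi_k)_{k\in[N]}$. The choice of $\beta$ gives
$$\bar\psi=\beta p',\qquad\text{where }p'=p-2\epsilon+o(1).$$
Since $\bar\psi\le1+2\epsilon$, we have $\beta=O(1)$ and $0\le w_k\le\beta/\epsilon=O(1)$. Furthermore,

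$$\frac1N\sum_{k\in\mathcal F}w_k\phi_k^2=\frac1N\sum_{k\in[N]}\psi_k(\beta-\psi_k)=\bar\psi^2\Big(\frac1{p'}-1\Big)-V.\tag{17}$$

If $\bar\psi\le1-\gamma/2$, then (17) is at most $(1-\gamma/2)^2(1/p'-1)$.

Otherwise $|\bar\psi-1|\le\gamma/2$. Each $\psi_k$ equals $0$, $\phi_k$ or $\beta$, and each of these is at distance at least $\gamma/2$ from $\bar\psi$. For $\beta$, this follows from $\beta-\bar\psi=\bar\psi(1/p'-1)\ge(1-p)/2$. So $V\ge\gamma^2/4$, and (17) is at most $(1+2\epsilon)^2(1/p'-1)-\gamma^2/4$.

Now fix $\epsilon$ small enough in terms of $p$ and $\gamma$. There is then a constant $c_1\in(0,1)$ such that, in both cases and for all large $N$,

$$\sum_{k\in\mathcal F}w_k\phi_k^2\le(1-c_1)\frac{1-p}pN.\tag{18}$$

*The stragglers.* Sample $\mathcal T$ from the matrix $Y$ with columns $\sqrt{w_k}\,a_k$, $k\in[N]$. Zero columns are never sampled, so the left side of (15) is $\mathbb E\,\mathrm{err}(\mathcal T)$. By (16) and (18),

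$$\mathbb E\,\mathrm{err}(\mathcal T)\ge\frac{1-o(1)}{1-c_1}\cdot\frac NL\cdot\frac p{1-p}.\tag{19}$$

It remains to check the size of $\mathcal T$. Mirsky's inequality [17] bounds the Euclidean distance between the ordered singular values of two matrices by their Frobenius distance. The weights are bounded, so by Proposition 2 the singular values of $Y$ are within $o(\sqrt N)$ of a rearrangement of $(\sqrt{w_k})$. The function $\sigma^2/(1+\sigma^2)$ is $1$-Lipschitz, and therefore
$$\mathbb E|\mathcal T|=\sum_k\frac{w_k}{1+w_k}+o(N)=(1-p+\epsilon+o(1))N.$$
By the Chernoff bound, $\Pr(|\mathcal T|<N-S)=e^{-\Omega(N)}$. Errors never exceed $N$, so $\mathbb E\,\mathrm{err}(\mathcal T)\le\mathrm{err}_S(E)+o(1)$. Together with (19), this contradicts (8). ∎
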